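# Understanding Anomaly Supervision in Deep One-Class Classification: First-Order Dynamics up to Time $m^2$ and a Semidefinite Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent theorem describes how deep one-class classification (DOCC) moves an unseen input: up to a remainder, the displacement is the sum of the training updates transferred through the initial gradient coupling. We sharpen this theorem and extend it to training with labeled anomalies (Deep SAD), whose loss is singular, nonconvex, and has no minimizer. For a ReLU network of fixed depth and width $m$ trained without weight decay, the labeled anomalies reach distance of order $\theta^{1/4}$ from the center at training time $\theta$. The remainder is $O(\sqrt{\theta/m})$ up to a logarithm, uniformly over inputs. The relative error therefore vanishes for all $\theta=o(m^2)$, and a one-hidden-layer example shows that these exponents are optimal. We then determine the displacement itself. For $\tilde n$ generic labeled anomalies, input dimension above $\max\{2,\tilde n\}$, and output dimension $s$ with $s(s+1)/2>\tilde n$, the rescaled anomaly score converges to a deterministic function given by a convex semidefinite program. At any fixed threshold, supervision thus eventually detects almost every anomaly, but it also rejects almost every unseen normal input.

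## 1 Introduction

An anomaly detector is judged on inputs it has never seen. Deep one-class classification (DOCC; Ruff et al., 2018) trains a network to send normal samples to a center and scores a new input by its squared distance from that center. Deep SAD (Ruff et al., 2020) also repels a few labeled anomalies. Neither objective prescribes what happens away from the training set, so the detector depends on the training dynamics.

Anonymous (2026, Theorem 1) gave a first-order description of these dynamics for DOCC. After $T$ steps of size $\eta$ with weight decay $\lambda$, an unseen representation has moved by a kernel-weighted sum of past residuals. The remainder is at most
$$\mathrm{Poly}(s,L,\eta T)\,(m^{-1/6}+\lambda m),\tag{1}$$
where $L$ is the depth, $m$ the width, and $s$ the output dimension. For Deep SAD, that work writes down the analogous formula without an error bound. It leaves open a full analysis of Deep SAD, the direction of the displacement, and the effect of supervision on false alarms.

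The usual arguments do not settle these questions. The repulsive loss has a pole at the center, so it is neither smooth nor convex. Its infimum is not attained, so the parameters keep moving. It also depends only on the distance of each anomaly from the center, so the directions of escape are selected by the dynamics.

Our contributions are the following.

- We prove the first-order description for both objectives. For Deep SAD it holds up to training time of order $m^2$ (Sec. 3.1–3.2).
- We give an example in which the remainder matches our bound up to a logarithm and the horizon $m^2$ is attained (Sec. 3.3).
- We replace the residuals of the actual run by a closed form. The limiting score is determined by the global solution of a semidefinite program and does not depend on the initialization (Sec. 4.1).
- We deduce which unseen inputs are flagged, including normal ones (Sec. 4.2).

Appendix A discusses related work and the origin of our tools.

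## 2 Deep One-Class Classification with Labeled Anomalies

**Network.** We use the model of Anonymous (2026). For $x\in\mathbb S^{d-1}$, set
$$h^0=x,\qquad h^\ell=\sqrt{2/m}\,\sigma(W^\ell h^{\ell-1})\quad(1\le\ell\le L),\qquad\phi_{\mathbf W}(x)=Ah^L.$$
Here $\sigma$ is the ReLU, with $\sigma'(0)=0$. The entries of $\mathbf W(0)$ are independent standard Gaussians. The matrix $A\in\{\pm1\}^{s\times m}$ is uniform, independent of $\mathbf W(0)$, and not trained.

Let $J_{\mathbf W}(x)$ be the Jacobian in $\mathbf W$. The gradient coupling is $K_0(x,x')=J_{\mathbf W(0)}(x)J_{\mathbf W(0)}(x')^\top$. Unmarked norms are Euclidean or Frobenius norms.

**Objective.** The inputs $x_1,\dots,x_n$ are normal, and $x_{n+1},\dots,x_N$ are $\tilde n=N-n$ labeled anomalies. The residual matrix $R\in\mathbb R^{N\times s}$ has rows $r_i=\phi_{\mathbf W}(x_i)-\mathbf c$. We write $R_{\rm n}$ and $R_{\rm a}$ for its normal and anomalous blocks. For $\nu>0$, let
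$$\mathcal L(R)=\tfrac12\|R_{\rm n}\|^2+\mathcal L_{\rm a}(R_{\rm a}),\qquad\mathcal L_{\rm a}(R_{\rm a})=\frac\nu2\sum_{j>n}\|r_j\|^{-2}.$$
Deep SAD minimizes $\mathcal L/N+\frac\lambda2\|\mathbf W\|^2$, and DOCC is the case $\tilde n=0$.

**Gradient descent training.** Put $\bar\eta=\eta/N$, and let $g_i(t)$ be the rows of $g(t)=\nabla\mathcal L(R(t))$. Gradient descent is
$$\mathbf W(t+1)=(1-\eta\lambda)\mathbf W(t)-\bar\eta\sum_{i=1}^NJ_{\mathbf W(t)}(x_i)^\top g_i(t).$$
We measure training time by $\theta_t=1+\bar\eta t$. An input is flagged when its score $s_T(x)=\|\phi_{\mathbf W(T)}(x)-\mathbf c\|^2$ exceeds a threshold $\tau$.

## 3 A Long-Time View of the Training Dynamics

### 3.1 How Supervised Training Affects Unseen Inputs

Define the first-order displacement $u_T$ and the remainder $\rho_T$ by
$$u_T(x)=-\bar\eta\sum_{t<T}\sum_{i=1}^NK_0(x,x_i)g_i(t),\qquad\phi_{\mathbf W(T)}(x)=\phi_{\mathbf W(0)}(x)+u_T(x)+\rho_T(x).$$
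For DOCC these are the quantities in Theorem 1 of Anonymous (2026). For Deep SAD, $u_T$ is the sum $u_T^{\rm nor}+u_T^{\rm ano}$ in their Equation 4.

We control the remainder through the total size of the updates,
$$S_T=\bar\eta\sum_{t<T}\sum_{i=1}^N\|g_i(t)\|.$$
The long-time statements use the following conditions, in which $\mathbf K_0=[K_0(x_i,x_j)]_{i,j\le N}$.

**Assumption 1.** We have $\lambda=0$, $\mathbf K_0\succeq\lambda_0I$ with $\lambda_0>0$, and
$$R(0)\in\mathcal R_Q:=\{R:\mathcal L(R)+\|R\|\le Q\}.$$
The step size satisfies $\eta\le\eta_0$, for a sufficiently small $\eta_0>0$ depending only on $L,s,N,\nu,\lambda_0,Q$.

For a fixed center and fixed pairwise nonparallel inputs, one can choose $\lambda_0$ and $Q$ so that the two random conditions hold with probability arbitrarily close to one at all large widths (Lemma 3).

**Theorem 1 (First-order description with and without supervision).** *There are $C,c>0$, depending only on $L$ and $s$, such that the following holds with probability at least $1-e^{-c\sqrt m}$ whenever $m\ge C(d\log 2m)^2$.*

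*(a) Consider any run of DOCC or Deep SAD that is defined up to step $T$, with $\eta\lambda T\le1/2$. If $\max\{1,S_T\}\le S\le c\sqrt m$, then for all $x\in\mathbb S^{d-1}$,*
$$\|\rho_T(x)\|\le C\frac{S^2}{\sqrt m}\log^{3/2}\frac{\sqrt m}{S}+C\eta\lambda T\big(S+\|\phi_{\mathbf W(0)}(x)\|\big).$$

*(b) Under Assumption 1, Deep SAD is well defined for all $T$ with $\theta_T\le c'm^2$, and*
$$\sup_{x\in\mathbb S^{d-1}}\|\rho_T(x)\|\le C'\sqrt{\frac{\theta_T}{m}}\,\log^{3/2}\frac{m^2}{\theta_T}.$$
*The constants $C',c'>0$ depend only on $L,s,N,\nu,\lambda_0,Q$.*

For DOCC, the conditions of Anonymous (2026) imply $S_T\le4\eta T\sqrt{\mathcal L(R(0))/n}$ (see the proof of their Lemma 3). At fixed depth and with bounded initial outputs, part (a) thus replaces $m^{-1/6}+\lambda m$ in (1) by $m^{-1/2}\log^{3/2}m+\lambda$. Part (b) makes no assumption on the trajectory. It rests on the next result.

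### 3.2 How Training Shapes the Labeled Representations

**Theorem 2 (Escape and contraction rates).** *In the setting of Theorem 1(b), for all $t$ with $\theta_t\le c'm^2$,*
$$S_t\le C'\theta_t^{1/4},\qquad\|R_{\rm n}(t)\|\le C'\theta_t^{-3/4},\qquad c'\theta_t^{1/4}\le\|r_j(t)\|\le C'\theta_t^{1/4}\quad(j>n).$$

In particular, no labeled anomaly approaches the pole. The displacement has scale $\theta_T^{1/4}$. Relative to this scale, the remainder is of order at most $(\theta_T/m^2)^{1/4}\log^{3/2}(m^2/\theta_T)$, which vanishes whenever $\theta_T=o(m^2)$.

### 3.3 Why the Horizon Is $m^2$

**Proposition 1 (A matching lower bound).** *Let $L=s=n=\tilde n=1$ and $x_1\perp x_2$. For large $m$, with probability at least $1-e^{-c\sqrt m}$, Assumption 1 implies that for all $T$ with $C'\le\theta_T\le c'm^2$,*
$$|\rho_T(x_2)|\ge c'\sqrt{\theta_T/m},\qquad|\rho_T(x_2)|\ge c'(\theta_T/m^2)^{1/4}\,|u_T(x_2)|.$$

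In this example the remainder is a constant fraction of the displacement at times of order $m^2$. The results of this section are proved in Appendices B and C.

## 4 Beyond Realized Residuals: Where Unseen Inputs Go

The displacement $u_T$ involves the residuals of the actual run. We now compute its leading term from the data alone. Throughout this section, $n,\tilde n\ge1$, the inputs are fixed and pairwise nonparallel, and $\mathbf c$ is nonrandom.

### 4.1 Deep SAD Solves a Semidefinite Program

Let $\chi(z)=\frac1\pi\big(\sqrt{1-z^2}+(\pi-\arccos z)z\big)$, and let $\chi_\ell$ be its $\ell$-fold composition. The infinite-width coupling is $\kappa(x,x')=\kappa_L(\langle x,x'\rangle)$, where
$$\kappa_L(z)=\sum_{\ell=1}^L\chi_{\ell-1}(z)\prod_{j=\ell}^L\chi'(\chi_{j-1}(z)).$$
Its Gram matrix $\mathsf K$ on the $N$ inputs is positive definite (Lemma 3).

By Theorem 2, the normal samples stay pinned near the center. This suggests conditioning the kernel on them. With $\mathsf k_{\rm n}(x)=(\kappa(x,x_i))_{i\le n}$, define
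$$\kappa^\perp(x,x')=\kappa(x,x')-\mathsf k_{\rm n}(x)^\top\mathsf K_{\rm nn}^{-1}\mathsf k_{\rm n}(x'),$$
$$\Sigma=[\kappa^\perp(x_i,x_j)]_{i,j>n},\qquad w(x)=\Sigma^{-1}\big(\kappa^\perp(x,x_j)\big)_{j>n}.$$
Consider the following convex program over $\tilde n\times\tilde n$ matrices:
$$\min_{X\succeq0}\ G(X),\qquad G(X)=\frac18\operatorname{tr}(\Sigma^{-1}X)+\frac\nu2\sum_{j=1}^{\tilde n}\frac1{X_{jj}}.\tag{2}$$
Its sublevel sets are compact, so a minimizer exists. We call the data *regular* if both of the following hold:

1. The minimizer $X^\star$ is unique.
2. Either $s\ge\tilde n$, or $\dim\ker(\Sigma^{-1}-D)<s$ for every diagonal matrix $D$.

**Proposition 2 (Regularity is generic).** *Suppose $s(s+1)/2>\tilde n$ and $d>\max\{2,\tilde n\}$. For any pairwise nonparallel normal samples, almost every choice of labeled anomalies gives regular data.*

These inequalities hold in the experiments of Anonymous (2026), where $s=16$, $\tilde n=50$, and $d=784$.

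**Theorem 3 (The limiting detector).** *Let the data be regular and $\lambda=0$. Fix $Q$ and $\eta\le\eta_0$, where $\eta_0$ corresponds to $\lambda_0=\lambda_{\min}(\mathsf K)/2$. Let $m\to\infty$ and $T=T_m\to\infty$ with $T=o(m^2)$. Put $\widehat Y=\theta_T^{-1/4}R_{\rm a}(T)$. Then for every $x\in\mathbb S^{d-1}$,*
$$\widehat Y\widehat Y^\top\to X^\star,\qquad\theta_T^{-1/4}u_T(x)-\widehat Y^\top w(x)\to0,$$
$$\frac{s_T(x)}{\sqrt{\theta_T}}\to s^\star(x):=w(x)^\top X^\star w(x).$$
*Each limit means that, for every $\epsilon>0$, the probability that $R(0)\in\mathcal R_Q$ and the error exceeds $\epsilon$ tends to zero.*

The leading displacement of all inputs is thus determined up to one common orthogonal transformation of $\mathbb R^s$. Although the loss is nonconvex, training selects the global solution of (2). The score $s^\star$ depends on neither the initialization nor the center. Since $X^\star$ is proportional to $\sqrt\nu$, the ranking it induces does not depend on $\nu$ either.

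The output dimension matters because anomalies must move around the pole. When $s=1$ they cannot, and they keep the signs drawn at initialization.

### 4.2 Missed Anomalies and False Alarms

**Corollary 1 (Which inputs are flagged).** *In the setting of Theorem 3, let $d\ge3$.*

*(a) For every fixed $\tau$ and every distribution $P$ with a density on the sphere, $P\{x:s_T(x)>\tau\}\to1$ in the sense of Theorem 3.*

*(b) For a constant $C_L$ depending only on $L$,*
$$s^\star(x)\le C_L\operatorname{tr}(\Sigma^{-1}X^\star)\min_{i\le n}\|x-x_i\|,\qquad s^\star(x_{n+j})=X^\star_{jj}>0.$$

Applied to the anomaly distribution, part (a) says that supervision eventually corrects almost every missed anomaly. Applied to a normal distribution with a density, it says that the false-alarm rate tends to one. The natural threshold has the form $\tau\sqrt{\theta_T}$. Apart from ties, the limiting decision is then $s^\star(x)>\tau$, and part (b) shows that inputs sufficiently close to the normal samples are accepted. Appendix D contains the proofs for this section.

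## 5 Conclusion and Limitations

The first-order description of unseen inputs extends to anomaly supervision and remains accurate until times of order $m^2$. At large times within this range, the detector is given by a convex program on the labeled anomalies.

Our constants may grow exponentially with depth, whereas (1) is polynomial in depth. The long-time results assume $\lambda=0$, and their constants depend on the training set. The lower bound is proved only for $L=s=1$. Theorem 3 gives no rate of convergence. Unlike Theorems 1 and 2, it does not cover a center computed from the initial training outputs.

# Appendix

## A Further Related Work

**One-class training dynamics.** The closest work is Anonymous (2026). We take from it the model, the decomposition of Sec. 3.1, and the concentration of the initial coupling. Its exponent $1/6$ comes from estimates of Zhou et al. (2026) that hold on an entire parameter ball. De Melo Costa et al. (2026) study kernel analogs of fixed-target detectors and the harm caused by prolonged training.

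**Lazy training.** Linearization around the initialization goes back to Jacot et al. (2018) and Chizat et al. (2019). Lee et al. (2019) obtain the rate $m^{-1/2}$ for smooth activations and squared loss. Plenk et al. (2026) give time-uniform bounds for classification under regularization or convexity conditions. Lyu et al. (2024) show that smooth homogeneous classifiers with large initialization pass through a kernel max-margin solution. Theorem 3 plays a similar role for a loss that is nonconvex in the outputs.

**Tools.** Counting changed ReLU gates follows Allen-Zhu et al. (2019), and we use Gaussian conditioning as in Bayati and Montanari (2011). Handling weight decay by homogeneity appears in Lewkowycz and Gur-Ari (2020) and Lyu et al. (2024). The Łojasiewicz argument follows Absil et al. (2005). Avoidance of strict saddles is studied by Lee et al. (2016) and Panageas et al. (2019); we give a direct proof for our system, which has two time scales. Lemma 7 and the dimension count in Proposition 2 adapt arguments of Burer and Monteiro (2003), Journée et al. (2010), and Boumal et al. (2016).

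## B Stability of the Gradient Coupling

In this appendix, constants depend only on $L$ and $s$. Let $\Psi(\varepsilon)=\varepsilon\log^{3/2}(1/\varepsilon)$.

**Proposition 3.** *Under the width condition of Theorem 1, the following holds with probability at least $1-e^{-c\sqrt m}$. First, $\|K_0(x,x')\|\le C$ for all unit $x,x'$. Second, let $\mathbf V(0)=\mathbf W(0)$ and*
$$\mathbf V(t+1)=\mathbf V(t)-\sum_iJ_{\mathbf V(t)}(x_i)^\top p_i(t),$$
*for arbitrary unit inputs $x_i$ and vectors $p_i(t)\in\mathbb R^s$. There are matrices $\widehat K_t(x,x_i)$ with*
$$\phi_{\mathbf V(t+1)}(x)-\phi_{\mathbf V(t)}(x)=-\sum_i\widehat K_t(x,x_i)p_i(t).\tag{3}$$
*If $\sum_{t<T}\sum_i\|p_i(t)\|\le\varepsilon\sqrt m$ with $m^{-1/2}\le\varepsilon\le\varepsilon_0$, for a small constant $\varepsilon_0$, then for all $t<T$, all $i$, and all unit $x$,*
$$\|\widehat K_t(x,x_i)-K_0(x,x_i)\|\le C\Psi(\varepsilon).$$

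Write $M^\ell=\sqrt{2/m}\,V^\ell$ and $z^\ell=M^\ell h^{\ell-1}$. The gates are $D^\ell=\operatorname{diag}(\mathbf 1\{z^\ell>0\})$. For a row $a$ of $A/\sqrt m$, the backward pass is
$$y^L=a,\qquad b^\ell=D^\ell y^\ell,\qquad y^{\ell-1}=(M^\ell)^\top b^\ell.$$
We suppress $a$ from the notation, and subscripts denote time. The gradient of the corresponding output in $V^\ell$ is $\sqrt2\,b^\ell(h^{\ell-1})^\top$. Each entry of $K_0(x,x')$ therefore has the form
$$2\sum_{\ell=1}^L\langle b_0^\ell(x),b_0^\ell(x')\rangle\langle h_0^{\ell-1}(x),h_0^{\ell-1}(x')\rangle,\tag{4}$$
where the two backward passes may use different rows. We also need the vectors
$$v^{\ell,\ell}(x,x')=b_0^\ell(x'),\qquad v^{\ell,j}(x,x')=M_0^jD_0^{j-1}(x)\,v^{\ell,j-1}(x,x')\quad(j>\ell).$$

Let $\|v\|_{(k)}$ be the Euclidean norm of the $k$ entries of $v$ that are largest in absolute value, and put $\omega_k=\sqrt{(k/m)\log(em/k)}$. Fix a $1/m$-net $\mathcal N$ of the sphere with at most $(3m)^d$ points.

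**Lemma 1.** *With probability at least $1-e^{-c\sqrt m}$, we have $\|M_0^\ell\|_{\rm op}\le5$ for all $\ell$, and the following hold for all $x,x'\in\mathcal N$, all rows $a$, all $\ell\le j$, and all integers $k\in[\sqrt m,m]$.*

*(i) At most $k/2$ entries of $z_0^\ell(x)$ have absolute value at most $ckm^{-3/2}$.*

*(ii) $\|y_0^\ell(x)\|_{(k)}+\|v^{\ell,j}(x,x')\|_{(k)}\le C\omega_k$.*

*Proof.* We drop the subscript $0$. The operator norm bound is standard and fails with probability at most $Le^{-m/2}$. By the width condition and a union bound, it suffices to prove (i) and (ii) for fixed $x,x',a,k$ with failure probability $Ce^{-ck}$.

Given the lower layers, $z^\ell(x)$ has independent centered Gaussian entries of variance $2\|h^{\ell-1}(x)\|^2/m$. Bernstein's inequality gives $\|h^\ell(x)\|\ge2^{-\ell}$ for all $\ell$, except with probability $Ce^{-cm}$. For small $c$, each entry then has conditional probability at most $k/(8m)$ of being counted in (i). The Chernoff bound proves (i).

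For (ii), we use the following fact. If $\xi\in\mathbb R^m$ is a centered Gaussian vector with covariance at most $\alpha^2I/m$, then
$$\|\xi\|_{(k)}\le C\alpha\omega_k\quad\text{with probability at least }1-e^{-k}.\tag{5}$$
This follows from Gaussian concentration and a union bound over $\binom mk$ supports. In particular, $\|h^\ell(x)\|_{(k)}\le C\omega_k$.

Let $P_j$ project onto the span of $h^{j-1}(x)$ and $h^{j-1}(x')$. Apply (5) to the images under $M^j$ of an orthonormal basis of this span, chosen from the lower layers. This gives $\|M^jP_jv\|_{(k)}\le C\omega_k\|v\|$ for all $v$.

Now condition on $A$ and on both forward passes. The matrices $M^jP_j$ and all gates are then fixed. The matrices $\widetilde M^j=M^j(I-P_j)$ are independent, and each is distributed as a fresh Gaussian matrix times $I-P_j$.

To bound $y^{j-1}(x)$, use this conditioning with $x'=x$ and write
$$y^{j-1}=P_j(M^j)^\top b^j+(\widetilde M^j)^\top b^j.$$
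The first term is a bounded multiple of $h^{j-1}(x)$. The vector $b^j$ is determined by the layers above $j$, so (5) applies to the second term. Also $\|y^L\|_{(k)}=\sqrt{k/m}$. This proves the bound for every $y^\ell$, and hence for $v^{\ell,\ell}$.

For $j>\ell$, let $b=b^j(x')$ and $v=D^{j-1}(x)v^{\ell,j-1}$. The vector $v$ is obtained from $(M^j)^\top b$ by applying gates and matrices of lower layers, so $\|v\|\le C\|b\|$. We may assume $b\ne0$. With $\Pi_b$ the projection onto $b$,
$$v^{\ell,j}=M^jP_jv+\Pi_b\widetilde M^jv+(I-\Pi_b)\widetilde M^jv.$$
The first term was bounded above, and the second is a bounded multiple of $b$. For the third, condition also on all $\widetilde M^i$ with $i\ne j$, and on $\Pi_b\widetilde M^j$. This fixes $v$ and leaves $(I-\Pi_b)\widetilde M^j$ centered Gaussian, so (5) applies. ∎

*Proof of Proposition 3.* Work on the event of Lemma 1. Set
$$k=\big\lceil C_*m\varepsilon\sqrt{\log(1/\varepsilon)}\big\rceil,\qquad\omega=\omega_k.$$
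We choose $C_*\ge1$ in Step 2, and the constants up to that choice do not depend on it. For small $\varepsilon_0$, we have $\sqrt m\le k\le m$ and $\varepsilon\le\omega^2\le1$. Let $\bar x$ denote a net point nearest to $x$.

*Step 1: norm bounds.* While $\|M_t^\ell\|_{\rm op}\le6$ for all $\ell$, all forward and backward vectors are bounded by $C$. In particular, $\|K_0\|\le C$. Induction on $t\le T$ gives
$$\|M_t^\ell-M_0^\ell\|\le C\varepsilon\le1,\qquad\|h_t^\ell(x)-h_0^\ell(\bar x)\|\le C\varepsilon.\tag{6}$$

Call a backward pass *admissible at $\bar x$* if it uses the matrices $M_t^\ell$ for some $t\le T$, together with diagonal gates in $[0,1]$ that differ from $D_0^\ell(\bar x)$ in at most $2k$ entries per layer. Let $\Delta$ denote the difference from the initial pass at $\bar x$. Then
$$\Delta b^\ell=D^\ell\Delta y^\ell+\Delta D^\ell y_0^\ell,\qquad\Delta y^{\ell-1}=(M_0^\ell)^\top\Delta b^\ell+O(\varepsilon).$$
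Lemma 1(ii) and downward induction on $\ell$ yield
$$\|\Delta y^\ell\|+\|\Delta b^\ell\|\le C\omega.\tag{7}$$

*Step 2: few gates change.* We claim that $D_t^\ell(x)$ and $D_0^\ell(\bar x)$ differ in fewer than $k$ entries, for all $x$, $\ell$, and $t\le T$. Assume this for all times before $t$, and put $\Delta z^\ell=z_t^\ell(x)-z_0^\ell(\bar x)$. By induction on $\ell$, we prove the claim together with the following statement.

> Up to an error of norm $C\varepsilon\omega$, the vector $\Delta z^\ell$ is a linear combination of vectors $v^{\ell',\ell}(\bar x,x')$ with $\ell'\le\ell$ and $x'\in\mathcal N$, whose coefficients have absolute sum at most $C\varepsilon$.

We have
$$\Delta z^\ell=(M_t^\ell-M_0^\ell)h_t^{\ell-1}(x)+M_0^\ell\Delta h^{\ell-1}.$$
By the update rule, the first term is a combination of vectors $b_{t'}^\ell(x_i)$ with $t'<t$, and its coefficients have absolute sum at most $C\varepsilon$. By (7), replacing these vectors by $b_0^\ell(\bar x_i)$ costs $C\varepsilon\omega$.

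For $\ell=1$, the second term has norm at most $5/m\le5\varepsilon\omega$. For $\ell>1$, we have $\Delta h^{\ell-1}=D_0^{\ell-1}(\bar x)\Delta z^{\ell-1}+e$. The vector $e$ is supported on the changed gates and is bounded entrywise by $|\Delta z^{\ell-1}|$. Hence $\|e\|\le\|\Delta z^{\ell-1}\|_{(k)}\le C\varepsilon\omega$. The recursion defining $v^{\ell',\ell}$ now proves the statement. Its constants do not grow with $t$, because earlier times enter only through (6) and (7).

Lemma 1(ii) gives $\|\Delta z^\ell\|_{(k)}\le C\varepsilon\omega$. A gate can change only if the corresponding entry of $|\Delta z^\ell|$ is at least that of $|z_0^\ell(\bar x)|$. If $k$ gates changed, Lemma 1(i) would give $\|\Delta z^\ell\|_{(k)}\ge c(k/m)^{3/2}$. Together, these two bounds imply $k/m\le C\varepsilon\sqrt{\log(1/\varepsilon)}$, which is false for large $C_*$. This proves the claim. With $C_*$ now fixed, $\omega^2\le C\Psi(\varepsilon)$.

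*Step 3: inner products change by $O(\omega^2)$.* Take a pass admissible at $\bar x$, and abbreviate $v^j=v^{\ell,j}(\bar x,\bar x')$. Using $\Delta b^j=D_0^j\Delta y^j+\Delta D^jy^j$, we get
$$\langle v^j,\Delta b^j\rangle=\langle v^j,\Delta D^jy^j\rangle+\langle v^{j+1},\Delta b^{j+1}\rangle+O(\varepsilon).$$
For $j=L$, only the first term is present. That term involves at most $2k$ entries, so it is at most $2\|v^j\|_{(k)}\|y^j\|_{(k)}\le C\omega^2$ in absolute value. Summing over $j\ge\ell$ gives $|\langle b_0^\ell(\bar x'),\Delta b^\ell\rangle|\le C\omega^2$.

For passes $b,\tilde b$ admissible at $\bar x,\bar x'$, apply this to both cross terms, and apply (7) to the product of the two differences. This gives
$$\big|\langle b^\ell,\tilde b^\ell\rangle-\langle b_0^\ell(\bar x),b_0^\ell(\bar x')\rangle\big|\le C\omega^2.\tag{8}$$

*Step 4: an exact formula for one step.* At the input $x$, write $h_{t+1}^\ell-h_t^\ell=\widehat D^\ell(z_{t+1}^\ell-z_t^\ell)$. Here $\widehat D^\ell$ is diagonal with entries in $[0,1]$, and it equals the common gate wherever the gates at times $t$ and $t+1$ agree. Moreover,
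$$z_{t+1}^\ell-z_t^\ell=M_{t+1}^\ell(h_{t+1}^{\ell-1}-h_t^{\ell-1})+(M_{t+1}^\ell-M_t^\ell)h_t^{\ell-1}.$$
Let $\hat b$ be the backward pass with matrices $M_{t+1}^\ell$ and gates $\widehat D^\ell$. Unrolling these identities gives (3), where the entries of $\widehat K_t(x,x_i)$ are
$$2\sum_\ell\langle\hat b^\ell,b_t^\ell(x_i)\rangle\langle h_t^{\ell-1}(x),h_t^{\ell-1}(x_i)\rangle.$$
All passes here and in (4) are admissible by Step 2. By (6) and (8), both $\widehat K_t(x,x_i)$ and $K_0(x,x_i)$ lie within $C\omega^2$ of $K_0(\bar x,\bar x_i)$. ∎

## C Formal Guarantees for Section 3

*Proof of Theorem 1(a).* Let $\gamma=1-\eta\lambda$ and $\mathbf V(t)=\gamma^{-t}\mathbf W(t)$. The network is $L$-homogeneous in its weights, and its Jacobian is $(L-1)$-homogeneous. Thus $\mathbf V$ follows the recursion of Proposition 3 with
$$p_i(t)=\bar\eta\,\gamma^{(L-2)t-1}g_i(t).$$
Since $\gamma^T\ge1/2$, we may take $\varepsilon=2S/\sqrt m$. Summing (3) and multiplying by $\gamma^{LT}$ gives
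$$\phi_{\mathbf W(T)}(x)=\gamma^{LT}\phi_{\mathbf W(0)}(x)-\bar\eta\sum_{t<T}\gamma^{LT+(L-2)t-1}\sum_iK_0(x,x_i)g_i(t)+O(S\Psi(\varepsilon)).$$
All exponents of $\gamma$ lie in $[0,2LT]$. Each power therefore differs from $1$ by at most $2L\eta\lambda T$, and the claim follows. ∎

From now on, constants may also depend on $N,\nu,\lambda_0,Q$. The next lemma applies both to the network and to its infinite-width limit.

**Lemma 2.** *Let $R(0)\in\mathcal R_Q$ and $\eta\le\eta_0$. Suppose that for $t<T$,*
$$R(t+1)=R(t)-\bar\eta H_t\nabla\mathcal L(R(t)),\tag{9}$$
*where the linear maps $H_t$ satisfy $\|H_t\|_{\rm op}\le C$ and $\langle v,H_tv\rangle\ge\frac{\lambda_0}2\|v\|^2$. Then for all $t\le T$, we have $\mathcal L(R(t))\le Q$ and $S_{t+1}\le C\theta_t^{1/4}$, and the bounds of Theorem 2 hold.*

*Proof.* On $\{\mathcal L\le Q\}$, the gradient is bounded, and every anomalous row has norm at least $r_*=\sqrt{\nu/(2Q)}$. For small $\eta_0$, a step from this set has length at most $r_*/2$. The Hessian of $\mathcal L$ is therefore bounded along the step. Writing $\mathcal L_t=\mathcal L(R(t))$ and decreasing $\eta_0$ if needed, we obtain by induction
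$$\mathcal L_{t+1}\le\mathcal L_t-c\bar\eta\|g(t)\|^2.\tag{10}$$

On the same set,
$$\|g\|^2=\|R_{\rm n}\|^2+\nu^2\sum_{j>n}\|r_j\|^{-6}\ge c\mathcal L^3.$$
Convexity of $z\mapsto z^{-2}$ gives $\mathcal L_{t+1}^{-2}\ge\mathcal L_t^{-2}+c\bar\eta$. Hence $\mathcal L_t\le C\theta_t^{-1/2}$, and so $\|r_j(t)\|\ge c\theta_t^{1/4}$ for $j>n$.

Consider the steps $t<T$ with $\theta_t\in[2^k,2^{k+1})$. Their step sizes sum to at most $2^{k+1}$, and (10) gives $\sum\bar\eta\|g(t)\|^2\le C2^{-k/2}$ over these steps. By Cauchy–Schwarz, $\sum\bar\eta\|g(t)\|\le C2^{k/4}$. Summing over $k$ and adding one bounded term gives $S_{t+1}\le C\theta_t^{1/4}$. In turn, $\|R(t)\|\le Q+CS_t\le C\theta_t^{1/4}$.

Finally, the normal block satisfies $\|I-\bar\eta(H_t)_{\rm nn}\|_{\rm op}\le1-c\bar\eta$, and $\|\nabla\mathcal L_{\rm a}(R_{\rm a}(t))\|\le C\theta_t^{-3/4}$. Thus
$$\|R_{\rm n}(t+1)\|\le(1-c\bar\eta)\|R_{\rm n}(t)\|+C\bar\eta\theta_t^{-3/4}.$$
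Iterating, and using $\theta_t\le\theta_{t'}(1+\bar\eta(t-t'))$ for $t'\le t$, gives $\|R_{\rm n}(t)\|\le C\theta_t^{-3/4}$. ∎

*Proof of Theorems 2 and 1(b).* By (3), the residuals follow (9) with $H_t=[\widehat K_t(x_i,x_j)]_{i,j}$. Proposition 3 provides a constant $\varepsilon_1>0$ such that $S_{t+1}\le\varepsilon_1\sqrt m$ implies $\|H_t-\mathbf K_0\|_{\rm op}\le\lambda_0/2$.

Suppose the hypotheses of Lemma 2 hold for all steps before $t$. Then $g(t)$ is defined and $S_{t+1}\le C\theta_t^{1/4}$. This is at most $\varepsilon_1\sqrt m$ when $\theta_t\le c'm^2$, so the hypotheses also hold at step $t$. Induction proves Theorem 2. Part (a) with $S=C\theta_T^{1/4}$ then proves Theorem 1(b). ∎

The same argument gives
$$\|H_t-\mathbf K_0\|_{\rm op}\le C\Psi\big(C\theta_t^{1/4}/\sqrt m\big)\le C(\theta_t/m^2)^{1/8}.\tag{11}$$

*Proof of Proposition 1.* Let $\xi_k(t)$ be the $k$th entry of $W^1(t)x_2$. By orthogonality, the updates from $x_1$ do not affect it, and $K_0(x_2,x_1)=0$. The residual $r_2$ keeps its sign $\varsigma$, because $|r_2|\ge r_*$ and steps have length at most $r_*/2$.

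Put $B=\bar\eta\sum_{t<T}|g_2(t)|$ and $\delta=\sqrt{2/m}\,B$. There are three kinds of neurons:

- If $\xi_k(0)\le0$, then $\xi_k$ never changes.
- If $\xi_k(0)>0$ and $A_k=\varsigma$, then $\xi_k(T)=\xi_k(0)+\delta$.
- If $\xi_k(0)>0$ and $A_k=-\varsigma$, then $\xi_k$ decreases until it is nonpositive, so $\sigma(\xi_k(T))=\sigma(\xi_k(0)-\delta)$.

The first-order description is exact for the first two kinds. For the third, it omits the outer $\sigma$. Hence
$$|\rho_T(x_2)|=\sqrt{2/m}\sum_{k:\,A_k=-\varsigma,\ \xi_k(0)>0}\sigma(\delta-\xi_k(0)).$$

The same formulas give $|r_2(T)-r_2(0)|\le2B$ and $|u_T(x_2)|\le2B$. By Theorem 2, $B\asymp\theta_T^{1/4}$ and $\delta\in[m^{-1/2},1]$ in the stated range.

Apply the Chernoff bound to both signs and to dyadic values of $\delta$. With probability at least $1-e^{-c\sqrt m}$, for all such $\delta$, at least $cm\delta$ terms of the sum have $\xi_k(0)\le\delta/2$. Therefore $|\rho_T(x_2)|\ge cB^2/\sqrt m$, which gives both claims. ∎

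## D Formal Guarantees for Section 4

Constants may now depend on the data and on the fixed step size. We first identify the limit at initialization, then analyze the limiting recursion, and finally return to finite width.

**Lemma 3.** *The Gram matrix of $\kappa$ on pairwise nonparallel inputs is positive definite. As $m\to\infty$, $R(0)$ converges in law to a Gaussian matrix with a density. On any fixed finite set of inputs, $\|K_0(x,x')-\kappa(x,x')I_s\|\le Cm^{-1/6}$ with probability tending to one.*

*Proof.* We have $\chi'(z)=\frac12+\frac1\pi\arcsin z$ and $\chi(0)>0$. Thus $\chi_L$ and $\kappa_L$ have nonnegative summable Taylor coefficients, infinitely many of them positive. The entrywise powers of the input Gram matrix are positive semidefinite and tend to the identity. Both kernels therefore have positive definite Gram matrices.

The law of large numbers, applied layer by layer, gives $\langle h_0^\ell(x_i),h_0^\ell(x_j)\rangle\to\chi_\ell(\langle x_i,x_j\rangle)$. Given the first $L-1$ layers, the outputs form a normalized sum of $m$ independent centered vectors. By Lyapunov's central limit theorem, their limit is Gaussian with covariance $[\chi_L(\langle x_i,x_j\rangle)]\otimes I_s$.

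For the last claim, write $K_0=AB_0A^\top$, where $B_0=\partial_{\mathbf W}h_0^L(x)\,\partial_{\mathbf W}h_0^L(x')^\top$. We use two results of Anonymous (2026). At fixed $d$ and $L$, their Theorem 4 gives $|\operatorname{tr}B_0-\kappa(x,x')|\le Cm^{-1/6}$ with probability tending to one. Their Lemma 8, a consequence of the Hanson–Wright inequality, gives
$$\|K_0-(\operatorname{tr}B_0)I_s\|\le C\big(\|B_0\|\sqrt{\log m}+\|B_0\|_{\rm op}\log m\big)$$
with probability at least $1-1/m$ for a fixed pair of inputs. When $\|M_0^\ell\|_{\rm op}\le5$ for all $\ell$, we have $\|B_0\|_{\rm op}\le C/m$ and $\|B_0\|\le C/\sqrt m$. The claim follows. ∎

For $Y\in\mathbb R^{\tilde n\times s}$ with nonzero rows, define the analytic function
$$F(Y)=G(YY^\top)=\tfrac18\operatorname{tr}(Y^\top\Sigma^{-1}Y)+\mathcal L_{\rm a}(Y).$$
We remove the fast normal residuals and rescale by setting
$$Z_t=R_{\rm a}(t)-\mathsf K_{\rm an}\mathsf K_{\rm nn}^{-1}R_{\rm n}(t),\qquad Y_t=\theta_t^{-1/4}Z_t,\qquad a_t=\bar\eta/\theta_t.$$

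**Lemma 4.** *In the setting of Lemma 2, suppose $\|H_t-\mathsf K\otimes I_s\|_{\rm op}\le\zeta_t\le1$. There are a constant $t_1$ and a fixed compact subset $\mathcal Y$ of the domain of $F$ such that $Y_t\in\mathcal Y$ for $t_1\le t\le T$. For $t_1\le t<T$,*
$$Y_{t+1}=Y_t-a_t\Sigma\nabla F(Y_t)+O\big(a_t(\zeta_t+\theta_t^{-1})\big),\tag{12}$$
$$F(Y_{t+1})\le F(Y_t)-ca_t\|\nabla F(Y_t)\|^2+Ca_t(\zeta_t^2+\theta_t^{-2}).\tag{13}$$

*Proof.* Lemma 2 gives $\theta_t^{-1/4}R_{\rm a}(t)=Y_t+O(\theta_t^{-1})$. For large $t$, the rows of $Y_t$ therefore have norms in $[c,C]$.

When $\mathsf K$ is substituted for $H_t$ in (9), the normal gradient cancels in the update of $Z_t$. Since $\|g(t)\|\le C\theta_t^{-3/4}$, we obtain
$$Z_{t+1}=Z_t-\bar\eta\Sigma\nabla\mathcal L_{\rm a}(R_{\rm a}(t))+O(\bar\eta\zeta_t\theta_t^{-3/4}).$$
The gradient $\nabla\mathcal L_{\rm a}$ is homogeneous of degree $-3$, and $\theta_{t+1}=(1+a_t)\theta_t$. Hence
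$$Y_{t+1}=(1+a_t)^{-1/4}\Big(Y_t-a_t\Sigma\nabla\mathcal L_{\rm a}(Y_t)+O\big(a_t(\zeta_t+\theta_t^{-1})\big)\Big).$$
Since $\Sigma\nabla F(Y)=Y/4+\Sigma\nabla\mathcal L_{\rm a}(Y)$, this is (12). Taylor's formula and Young's inequality give (13) once $a_t$ is small. ∎

Call (9) with $H_t=\mathsf K\otimes I_s$ the *limiting recursion*.

**Lemma 5.** *From every starting point in $\mathcal R_Q$, the sequence $Y_t$ of the limiting recursion converges to a critical point of $F$.*

*Proof.* Put $d_t=\|\nabla F(Y_t)\|+\theta_t^{-1}$. By (13), for large $C_1$ the sequence $F(Y_t)+C_1\theta_t^{-2}$ decreases by at least $ca_td_t^2$ at each step $t\ge t_1$. Let $F_\infty$ be its limit, and let $E_t>0$ be its excess over that limit.

The Łojasiewicz inequality states that near any point $Y'$, an analytic function satisfies $|F(Y)-F(Y')|^\vartheta\le C\|\nabla F(Y)\|$ for some $\vartheta\in[1/2,1)$. Cover $\mathcal Y\cap\{F=F_\infty\}$ by finitely many such neighborhoods and take the largest exponent. For large $t$, this gives $E_t^\vartheta\le Cd_t$. By concavity and (12),
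$$E_t^{1-\vartheta}-E_{t+1}^{1-\vartheta}\ge ca_td_t\ge c\|Y_{t+1}-Y_t\|.$$
Thus $Y_t$ converges and $\sum a_td_t<\infty$. Since $\sum a_t=\infty$, the limit is critical. ∎

**Lemma 6.** *For almost every starting point in $\mathcal R_Q$, the limit in Lemma 5 satisfies $\nabla^2F\succeq0$.*

*Proof.* Let $Y^\circ$ be a critical point at which $\nabla^2F$ has a negative eigenvalue. The operator
$$\mathcal H=-\Sigma\nabla^2\mathcal L_{\rm a}(Y^\circ)=\tfrac14I-\Sigma\nabla^2F(Y^\circ)$$
is self-adjoint for the inner product $\operatorname{tr}(U^\top\Sigma^{-1}V)$, whose norm we denote by $\|\cdot\|_\Sigma$. Its top eigenvalue $\alpha$ exceeds $1/4$. Let $\Pi$ be the orthogonal projection onto the top eigenspace, and choose $\alpha'\in(1/4,\alpha)$ above all other eigenvalues.

Call a trajectory *trapped* if $\|\theta_t^{-1/4}R_{\rm a}(t)-Y^\circ\|\le\delta$ for all $t\ge t_2$. We take $\delta$ small and then $t_2$ large. Let $\Delta$ denote the difference between two trapped trajectories. The Hessian of $\mathcal L_{\rm a}$ is homogeneous of degree $-4$, so
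$$\Delta\nabla\mathcal L_{\rm a}=\theta_t^{-1}\big(\nabla^2\mathcal L_{\rm a}(Y^\circ)+O(\delta)\big)\Delta R_{\rm a}.$$
Set
$$p_t=\|\Pi\Delta Z_t\|_\Sigma,\qquad q_t=\|(I-\Pi)\Delta Z_t\|_\Sigma,\qquad e_t=\|\Delta R_{\rm n}(t)\|.$$
Suppose $q_t\le p_t$ and $e_t\le\delta p_t$. Then $\Delta Z_{t+1}=(I+a_t\mathcal H)\Delta Z_t+O(a_t\delta p_t)$, and
$$p_{t+1}\ge\big(1+(\alpha-C\delta)a_t\big)p_t,$$
$$q_{t+1}\le\big(1+(\alpha'+C\delta)a_t\big)p_t,$$
$$e_{t+1}\le\big((1-c\bar\eta)\delta+Ca_t\big)p_t.$$
Choose $\delta$ with $2C\delta<\alpha-\alpha'$, and choose $t_2$ with $Ca_{t_2}\le c\bar\eta\delta$. The two supposed inequalities then persist, and $p_{t+1}\ge(1+\alpha'a_t)p_t$.

Suppose the two states at time $t_2$ have equal normal blocks, while their anomalous blocks differ by a nonzero top eigenvector. Then $q_{t_2}=e_{t_2}=0<p_{t_2}$. Since $\sum a_t^2<\infty$, the sequence $p_t$ grows at least like $\theta_t^{\alpha'}$. This contradicts the bound $p_t\le C\theta_t^{1/4}$ from Lemma 2.

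The time-$t_2$ states of trapped trajectories form a compact set. We have shown that it meets each line in a fixed direction at most once, so it is null by Fubini's theorem. For small $\eta_0$, the one-step map has an invertible derivative on $\{\mathcal L\le Q\}$. It is therefore a local diffeomorphism, and the trapped starting points also form a null set.

Countably many of the open balls $B(Y^\circ,\delta)$ cover all critical points with a negative Hessian eigenvalue. A trajectory converging to such a point is trapped in one of these balls for all large $t_2$. A countable union completes the proof. ∎

**Lemma 7.** *For regular data, $\nabla F(Y)=0$ and $\nabla^2F(Y)\succeq0$ imply $YY^\top=X^\star$.*

*Proof.* Put $X=YY^\top$ and
$$\Lambda=\nabla G(X)=\tfrac18\Sigma^{-1}-\tfrac\nu2\operatorname{diag}(X_{jj}^{-2}).$$
Criticality means $\Lambda Y=0$. If $Y$ has rank $s$, then $\dim\ker\Lambda\ge s$. Regularity then forces $s=\tilde n$, so $\Lambda=0$.

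Otherwise, choose a unit vector $v$ with $Yv=0$. For every $b\in\mathbb R^{\tilde n}$,
$$F(Y+\epsilon bv^\top)=G(X+\epsilon^2bb^\top)=F(Y)+\epsilon^2b^\top\Lambda b+O(\epsilon^4).$$
In both cases, $\Lambda\succeq0$ and $\Lambda X=0$. By convexity, $G(X')\ge G(X)+\operatorname{tr}(\Lambda X')\ge G(X)$ for every $X'\succeq0$. ∎

*Proof of Theorem 3.* Work on the intersection of $\{R(0)\in\mathcal R_Q\}$ with the events of Proposition 3 and Lemma 3. Assumption 1 then holds for large $m$. By (11), Lemma 4 applies to the network with
$$\zeta_t=Cm^{-1/6}+C(\theta_t/m^2)^{1/8}.$$
Summing (13) from a fixed time $t_2\ge t_1$ gives
$$F(Y_T)\le F(Y_{t_2})+C\theta_{t_2}^{-2}+Cm^{-1/3}\log m+C(\theta_T/m^2)^{1/4}.\tag{14}$$
The last two terms tend to zero. It therefore suffices to compare the network with the limiting recursion for finitely many steps.

Let $Y_t^\infty(R)$ denote the rescaled limiting recursion started at $R$. Up to time $t_2$, both recursions stay in a compact set on which $\nabla\mathcal L$ is Lipschitz, and $\max_{t\le t_2}\zeta_t\to0$. Hence $Y_{t_2}-Y_{t_2}^\infty(R(0))\to0$ uniformly on our event.

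Fix $\epsilon>0$ and consider the closed set
$$\mathcal B_{t_2}=\{R\in\mathcal R_Q:F(Y_{t_2}^\infty(R))\ge G(X^\star)+\epsilon\}.$$
By Lemmas 5–7, its measure under the Gaussian law of Lemma 3 tends to zero as $t_2\to\infty$. By the portmanteau theorem, this measure bounds $\limsup_m\mathbb P(R(0)\in\mathcal B_{t_2})$.

Letting first $m\to\infty$ and then $t_2\to\infty$ in (14) shows that $G(Y_TY_T^\top)\to G(X^\star)$ in the stated sense. Compactness and uniqueness give $Y_TY_T^\top\to X^\star$. Since $\widehat Y=Y_T+O(\theta_T^{-1})$, the first limit follows.

For the other two limits, let $\beta=-\bar\eta\sum_{t<T}g(t)$, so that $\|\beta\|\le C\theta_T^{1/4}$. Put $\mathsf k(x)=(\kappa(x,x_i))_{i\le N}$. The vector $\phi_{\mathbf W(0)}(x)$ is bounded in probability, since its second moment is $s$. By Theorem 1(b) and Lemma 3, both $u_T(x)$ and $\phi_{\mathbf W(T)}(x)-\mathbf c$ therefore equal $\beta^\top\mathsf k(x)+o(\theta_T^{1/4})$.

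At the training inputs, this reads $R(T)=\mathsf K\beta+o(\theta_T^{1/4})$. Since $R_{\rm n}(T)\to0$, block inversion gives
$$\theta_T^{-1/4}\,\mathsf k(x)^\top\beta=\mathsf k(x)^\top\mathsf K^{-1}\begin{pmatrix}0\\\widehat Y\end{pmatrix}+o(1)=w(x)^\top\widehat Y+o(1).$$
This proves the second limit. Taking squared norms proves the third. ∎

The remaining proofs use the expansion
$$\kappa_L(\cos\varphi)=L-\frac{L(L+1)}{2\pi}\varphi+o(\varphi)\qquad(\varphi\downarrow0).\tag{15}$$
Indeed, $\chi(1)=\chi'(1)=1$ gives $\arccos\chi_\ell(\cos\varphi)=\varphi+o(\varphi)$. Each factor $\chi'$ in the definition of $\kappa_L$ is thus $1-\varphi/\pi+o(\varphi)$, and each factor $\chi_{\ell-1}$ is $1-O(\varphi^2)$.

*Proof of Proposition 2.* We first show that almost every positive definite matrix $\Sigma$ is regular. The optimal value of (2) is a finite concave function of $\Sigma^{-1}$, and each minimizer $X$ gives the supergradient $X/8$. A concave function is differentiable almost everywhere, so the minimizer is almost always unique.

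The symmetric matrices of nullity at least $s$ form a set that is empty or has codimension $s(s+1)/2>\tilde n$. Adding the $\tilde n$-dimensional space of diagonal matrices still leaves a null set. The irregular matrices $\Sigma$ thus form a semialgebraic null set, which lies in the zero set of a nonzero polynomial $\mathcal P$.

We now pass from matrices to data. Let $\Omega\subset(\mathbb S^{d-1})^{\tilde n}$ be the set of anomaly tuples for which all $N$ inputs are pairwise nonparallel. Its complement is a finite union of closed submanifolds of codimension $d-1\ge2$. Hence $\Omega$ is connected and has full measure. The function $\mathcal P(\Sigma)$ is analytic on $\Omega$, so it suffices to find one tuple at which it is nonzero.

The function $f(x)=\kappa^\perp(x,x)$ is continuous and vanishes at $x_1$. It is positive and analytic on the connected set of points not parallel to a normal sample. It therefore has a nonzero spherical gradient $2v$ at some point $x_*$ of that set.

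Take distinct tangent vectors $\xi_j\perp x_*$, and place the anomalies at the normalizations of $x_*+\epsilon\xi_j$. This tuple lies in $\Omega$ for small $\epsilon>0$. By (15),
$$\Sigma_{jk}=f(x_*)+\epsilon B_{jk}+o(\epsilon),\qquad B_{jk}=\langle v,\xi_j+\xi_k\rangle-\frac{L(L+1)}{2\pi}\|\xi_j-\xi_k\|.$$

The attainable matrices $B$ contain an open set of symmetric matrices. To see this, note that the tangent directions orthogonal to $v$ span a space of dimension $d-2\ge\tilde n-1$. By perturbing a regular simplex in that space, we can realize any values $\langle v,\xi_j\rangle$ near $0$ together with any pairwise distances near $1$.

Choose an attainable $B$ at which the lowest-order homogeneous part of $\mathcal P$, expanded at $f(x_*)\mathbf 1\mathbf 1^\top$, is nonzero. Then $\mathcal P(\Sigma)\ne0$ for small $\epsilon$. ∎

*Proof of Corollary 1.* The vector $w(x_{n+j})$ is the $j$th basis vector, so $s^\star(x_{n+j})=X_{jj}^\star>0$. The function $s^\star$ is continuous on the sphere and analytic on the connected set $\mathbb S^{d-1}\setminus\{\pm x_1,\dots,\pm x_N\}$. It is therefore positive almost everywhere.

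At every such point, Theorem 3 gives $\mathbb P(R(0)\in\mathcal R_Q,\ s_T(x)\le\tau)\to0$. Integrating against $P$ and applying Markov's inequality proves (a).

For (b), positive semidefiniteness of $\kappa^\perp$ gives $w(x)^\top\Sigma w(x)\le\kappa^\perp(x,x)$. Hence $s^\star(x)\le\operatorname{tr}(\Sigma^{-1}X^\star)\,\kappa^\perp(x,x)$. The quantity $\kappa^\perp(x,x)$ is the squared distance, in the feature space of $\kappa$, from $x$ to the span of the normal samples. For each $i\le n$, it is thus at most $2(L-\kappa(x,x_i))$, which is at most $C_L\|x-x_i\|$ by (15). ∎
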